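# Adaptive LASSO for Cox's Model with Tied Times: Sharp Conditions on the Time Resolution for the Oracle Property

Claude

*Autonomous unpublished manuscript*

## Summary

The oracle property of the adaptive LASSO in Cox's model was proved by Zhang & Lu (2007) for a fixed number of covariates and untied failure times. We determine how coarsely time can be recorded before this property becomes unattainable. Failure and censoring times are known only up to one of $K$ equal cells, and censoring may depend on the covariates. We assume bounded hazards and bounded, sub-Gaussian, nondegenerate external covariates. We construct a convex adaptive LASSO criterion whose minimizer selects the true model and is as efficient as an oracle who knows both that model and the exact times. For hazards of Hölder smoothness $\alpha\ge0$ it needs $K/n^{1/(2+2\alpha)}\to\infty$, and for analytic hazards it needs only $K/\log n\to\infty$. We prove that neither condition can be weakened, for any estimator. By comparison, the bias of Breslow's rule for ties is in general negligible only if $K/n^{1/2}\to\infty$. The results allow $d$ covariates with $s$ nonzero coefficients when $s^2\log(dn)=o(n)$, and an iterated version of the estimator works at the optimal order of signal strength.

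*Some key words*: Adaptive LASSO; Grouped survival data; Oracle property; Proportional hazards model; Ties; Variable selection.

## 1 Introduction

In the proportional hazards model (Cox, 1972), a subject with covariates $z=(z_1,\ldots,z_d)^T$ fails at the rate

$$h(t\mid z)=h_0(t)\exp\{\beta_0^Tz(t)\},\tag{1}$$

with $h_0$ unknown. When only $s$ entries of $\beta_0$ are nonzero, one hopes for an estimator that

(i) finds these entries with probability tending to one, and

(ii) estimates them as precisely as if their positions had been given.

Together these requirements form the oracle property.

Tibshirani (1997) brought the LASSO to model (1), and Fan & Li (2002) obtained the oracle property with a nonconvex penalty. Zhang & Lu (2007) obtained it with the convex adaptive LASSO penalty, which Zou (2006) had studied in linear models. Later work lets $d$ exceed the sample size $n$. Bradic, Fan & Jiang (2011) treat folded concave penalties, and Huang et al. (2013) give oracle inequalities for the LASSO. Fan, Gong & Sun (2021) give a two-stage algorithm with a strong oracle property, verifying their curvature condition for $n\gtrsim s^2\log d$.

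All these theorems use exact times, whereas real times are recorded in days, months or years. Zhang & Lu refer to Breslow (1974) for the resulting ties, but their theorem does not cover that case. The standard alternatives are the approximation of Efron (1977) and the grouped likelihood of Prentice & Gloeckler (1978). These methods in effect move each censoring time to an end of its cell, which creates bias when censoring occurs inside cells (Tan, 2019).

The closest earlier results concern unpenalized estimators. McKeague & Zhang (1996) find the asymptotic bias for occurrence and exposure data on shrinking cells. Cho, Hong & Du (2025) prove asymptotic normality of Breslow's and related estimators under restrictions on the amount of tying. Tan (2020) and Baer (2026) treat models in which the failure distribution itself has atoms, and Baer raises the question of efficiency under shrinking groups. We know of no earlier result that identifies the resolution needed for (i) and (ii).

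We identify that resolution under the boundedness conditions of Section 4, with the exact-time oracle as the benchmark. The following conditions on the number $K$ of cells are both sufficient and necessary.

| Baseline and censoring hazards | Condition on $K$ |
|---|---|
| bounded | $K/n^{1/2}\to\infty$ |
| Hölder of order $\alpha>0$ | $K/n^{1/(2+2\alpha)}\to\infty$ |
| analytic | $K/\log n\to\infty$ |

Breslow's rule attains the first line. A single new criterion attains the other two, with no knowledge of the smoothness. Sufficiency holds whenever $s^2\log(dn)=o(n)$ and the nonzero coefficients are large enough, and it requires no irrepresentable condition. Necessity holds already for fixed $d$ and known support.

## 2 Penalized Partial Likelihood with Tied Times

Let $(T_i,C_i,z_i)$, $i=1,\ldots,n$, be independent and identically distributed. The covariate $z_i(t)$, $t\in[0,1]$, is either constant or an external path, which can be observed whether or not the subject is still at risk. Given $z_i$, the failure time $T_i$ and censoring time $C_i$ are independent, with hazards (1) and $c(t\mid z_i)$. No regression model is assumed for $c$. Put

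$$X_i=\min(T_i,C_i),\quad \delta_i=1(T_i\le C_i),\quad N_i(t)=\delta_i1(X_i\le t),\quad Y_i(t)=1(X_i>t).$$

The follow-up period $(0,1]$ is divided into $K=K_n$ equal cells. If $X_i\le1$, we observe $\delta_i$ and the cell containing $X_i$. Otherwise we observe only that $X_i>1$.

The working cell width is $\Delta=1/K$ when $K\le n^{2/3}$. Finer data, including exact times, are first merged into cells of width $\Delta\in[n^{-2/3},2n^{-2/3}]$. Write $t_k=k\Delta$.

The risk sets at the points $t_k$ are known exactly. Breslow's rule compares each failure with the risk set at the start of its cell. We instead share the failure among several nearby risk sets. Take an integer $m\ge1$ and weights $w_l$, $-4m<l\le4m$, that sum to one. Let $W(x)=w_l$ for $x\in(l-1,l]$, and let $W=0$ elsewhere. Define

$$\mathcal K=\{k:4m\le k\le\Delta^{-1}-4m\},\qquad w_{ik}=\int_0^1W(t/\Delta-k)\,dN_i(t),\qquad D_k=\frac1n\sum_{i=1}^nw_{ik}.$$

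Since $W$ is constant on unit cells, $w_{ik}$ is a function of the recorded data. Our loss is

$$\mathcal L(\beta)=-\frac1n\sum_{k\in\mathcal K}\sum_{i=1}^nw_{ik}\Big[\beta^Tz_i(t_k)-\log\sum_{j=1}^nY_j(t_k)e^{\beta^Tz_j(t_k)}\Big].\tag{2}$$

We omit any $k$ for which $D_k\le0$ or the risk set is empty. Each remaining log-sum-exp term has a positive coefficient, so $\mathcal L$ is convex even when some weights are negative.

*Breslow's weights* have $m=1$, $w_1=1$ and all other $w_l=0$. To define the *weights of order $m$*, fix an infinitely differentiable function $\chi_0$ that equals one on $[0,1]$ and zero on $[2,3]$, and set

$$A_m(x)=\sum_{j=0}^{m-1}\frac{4^j(j!)^2}{(2j+1)!}x^j,\qquad R_m(x)=\sum_{j=0}^{3m}\chi_0(j/m)\binom{3m}{j}x^j(1-x)^{3m-j}.$$

The weights are the coefficients in

$$\sum_lw_le^{\mathrm il\omega}=\tfrac12(1+e^{\mathrm i\omega})\,(A_mR_m)\{\sin^2(\omega/2)\}.\tag{3}$$

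The factor $A_m$ gives the classical central difference formula. The Bernstein polynomial $R_m$ is a taper, in the spirit of the maximally flat filters of Herrmann (1971). It keeps the weights concentrated as $m$ grows, which is what lets one criterion serve all degrees of smoothness.

## 3 Adaptive LASSO Estimation

Given an initial estimator $\tilde\beta$, the adaptive LASSO estimator $\hat\beta$ minimizes

$$\mathcal L(\beta)+\lambda_n\sum_{j=1}^d|\beta_j|/|\tilde\beta_j|,\tag{4}$$

where $\tilde\beta_j=0$ forces $\beta_j=0$. The penalty is that of Zhang & Lu. For fixed $d$, the unpenalized minimizer of $\mathcal L$ can serve as $\tilde\beta$.

### 3.1 Computational Algorithm

For large $d$ we use the multi-stage relaxation of T. Zhang (2013), an iterated adaptive LASSO with penalty weights zero and one. It has tuning parameters $\nu_n$ and $\theta_n$.

1. Set $F_0=\emptyset$ and $l=0$.
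2. Let $\beta^{[l]}$ minimize $\mathcal L(\beta)+\nu_n\sum_{j\notin F_l}|\beta_j|$.
3. If $l=\lceil\log_2n\rceil$, return $\beta^{\rm it}=\beta^{[l]}$. Otherwise set $F_{l+1}=\{j:|\beta_j^{[l]}|>\theta_n\}$, increase $l$ by one and repeat step 2.

Every step is a convex program. The output can be reported directly or used as $\tilde\beta$ in (4). If a minimizer fails to exist, the estimator is defined arbitrarily.

### 3.2 Variance Estimation and Parameter Tuning

Let $\hat{\mathcal I}_1$ be the block of $\nabla^2\mathcal L(\hat\beta)$ belonging to the selected variables. Theorem 2 justifies $(n\hat{\mathcal I}_1)^{-1}$ as their covariance estimate, with no correction for ties. The choice $m=\lceil\log n\rceil$ is valid for every positive degree of smoothness. The admissible ranges of $\lambda_n$, $\nu_n$ and $\theta_n$ are given in the theorems; we do not analyse data-driven choices.

## 4 Theoretical Properties of the Estimator

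The model, including $d$ and $\beta_0$, may change with $n$. Let $S$ be the support of $\beta_0$, with $s=|S|\ge1$, and put $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$ and $\eta(t)=\beta_0^Tz(t)$. Define

$$s^{(r)}(t)=E\{Y(t)e^{\eta(t)}z(t)^{\otimes r}\},\qquad\bar z=s^{(1)}/s^{(0)},\qquad v=s^{(2)}/s^{(0)}-\bar z^{\otimes2}.$$

The efficient score and information for **exactly observed** times are

$$\psi_i=\int_0^1(z_i-\bar z)(dN_i-Y_ie^{\eta_i}h_0\,dt),\qquad\mathcal I=\operatorname{var}(\psi_i)=\int_0^1v\,s^{(0)}h_0\,dt.$$

Let $\mathcal I_1=\mathcal I_{SS}$. For a function $g$ on $[0,1]$, let $\|g\|_*$ be its supremum norm plus its Lipschitz constant. In the following conditions $B$, $\alpha$ and $\rho$ are fixed, and bounds involving $z$ hold almost surely.

**(A)** $B^{-1}\le h_0\le B$, $0\le c\le B$ and $\|\eta\|_*\le B$.

**(B)** $\max_j\|z_j\|_*\le B$. For each unit vector $a$, $E\exp(\|a^Tz\|_*^2/B^2)\le2$ and $\inf_t\operatorname{var}\{a^Tz(t)\}\ge B^{-1}$.

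We also assume one of two smoothness conditions. In both, the requirement on $\dot\eta=d\eta/dt$ is void for constant covariates.

**(C$_\alpha$)** If $\alpha=0$, nothing further is assumed. If $\alpha>0$, the functions $h_0$, $c(\cdot\mid z)$ and $\dot\eta$ have norm at most $B$ in $C^\alpha[0,1]$. This is the space of functions whose derivative of order $\lceil\alpha\rceil-1$ is Hölder with exponent $\alpha-\lceil\alpha\rceil+1$.

**(C$_{\rm an}$)** These functions extend holomorphically, with modulus at most $B$, to $\Omega=\{x\in\mathbb C:\operatorname{dist}(x,[0,1])<\rho\}$.

Under (C$_0$) we use Breslow's weights. Otherwise we use (3), with $2m\ge1+\alpha$ under (C$_\alpha$). Put

$$\epsilon_n=\begin{cases}\Delta^{1+\alpha}&\text{under (C}_\alpha),\\(4m\Delta/\rho)^{2m}&\text{under (C}_{\rm an}),\end{cases}\qquad r_n=\{\log(2d)/n\}^{1/2}+\epsilon_n.$$

**Theorem 1 (Consistency and selection).** *Assume (A), (B), one of the smoothness conditions, and*

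$$m\Delta\to0,\qquad s\big[\{\log(dn)/n\}^{1/2}+\epsilon_n\big]\to0.\tag{5}$$

*Suppose that $\nu_n/r_n\to\infty$, $s\nu_n\to0$, $\theta_n/\nu_n\to\infty$ and $\beta_{\min}\ge3\theta_n$. Then, with probability tending to one, $\beta^{\rm it}$ has support $S$ and is the minimizer of $\mathcal L$ among vectors supported on $S$. Moreover,*

$$\|\beta^{\rm it}-\beta_0\|_2=O_p\{(s/n)^{1/2}+\epsilon_n\},\qquad\|\beta^{\rm it}-\beta_0\|_\infty=O_p(r_n).$$

Under (5), such tuning parameters exist whenever $\beta_{\min}/r_n\to\infty$: take $\nu_n=g_nr_n$ and $\theta_n=g_n^2r_n$, with $g_n\to\infty$ slowly enough.

**Theorem 2 (Oracle property).** *Assume (A), (B), $s^2\log(dn)=o(n)$, and*

$$\text{either (C}_\alpha)\text{ and }K/n^{1/(2+2\alpha)}\to\infty,\qquad\text{or (C}_{\rm an})\text{ and }K/\log n\to\infty.\tag{6}$$

*Use the weights of order $m=\lceil\log n\rceil$, or Breslow's weights if $\alpha=0$. Let $b=(1/\beta_{0j})_{j\in S}$, and suppose that*

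$$\|\tilde\beta-\beta_0\|_\infty=O_p[\{\log(2d)/n\}^{1/2}],\qquad n\lambda_n/\log(2d)\to\infty,\qquad n^{1/2}\lambda_n\|b\|_2=O(1).\tag{7}$$

*Then the following hold.*

*(i) (Sparsity) With probability tending to one, (4) has a unique minimizer $\hat\beta$, and its support is $S$.*

*(ii) (Asymptotic normality) For any nonrandom unit vectors $a=a_n\in\mathbb R^S$,*

$$n^{1/2}a^T(\hat\beta_S-\beta_{0S}+\lambda_n\mathcal I_1^{-1}b)=n^{-1/2}\sum_{i=1}^na^T\mathcal I_1^{-1}\psi_{iS}+o_p(1).$$

*Divided by $(a^T\mathcal I_1^{-1}a)^{1/2}$, this converges in distribution to $N(0,1)$. Also $\|\hat{\mathcal I}_1-\mathcal I_1\|_{\rm op}\to0$ in probability.*

*If (7) is replaced by the conditions of Theorem 1 on $\nu_n$, $\theta_n$ and $\beta_{\min}$, then $\beta^{\rm it}$ has support $S$ with probability tending to one and satisfies (ii) without the term $\lambda_n\mathcal I_1^{-1}b$.*

Theorem 1 supplies an initial estimator satisfying (7). For a fixed model with $n^{1/2}\lambda_n\to\lambda_0<\infty$ and $n\lambda_n\to\infty$, the limit of $n^{1/2}(\hat\beta_S-\beta_{0S})$ is $N(-\lambda_0\mathcal I_1^{-1}b,\mathcal I_1^{-1})$. These are the tuning conditions and the limit law in Theorem 2 of Zhang & Lu, now obtained from grouped data. In general the penalty bias is negligible when $n^{1/2}\lambda_n\|b\|_2\to0$.

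The next result shows that (6) cannot be improved.

**Theorem 3 (Necessity).** *Fix a model $P$ with constant covariates. Suppose that, for some $B'<B$, it satisfies $c\ge1/B'$, (A), (B) and one of the smoothness conditions with constant $B'$. Let $\mathcal M$ consist of the models with the same covariate law that satisfy (A), (B) and the same smoothness condition with constant $B$.*

*(i) Under (C$_\alpha$) there is $\kappa>0$ with the following property. For every $K$ and every $u$ with $\|u\|_2\le\kappa K^{-1-\alpha}$, some model in $\mathcal M$ has coefficient $\beta_0+u$ and gives the recorded data exactly the same law as $P$.*

*(ii) Under either smoothness condition, suppose that the corresponding requirement on $K$ in (6) fails. Then along a subsequence there are models $P_n\in\mathcal M$, with support $S$, coefficients $\beta_0+O(n^{-1/2})$ and information tending to $\mathcal I$, for which the following holds. There is no estimator $\check\beta$ based on the recorded data, and no vector $\mu$, such that*

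$$n^{1/2}(\check\beta-\beta)_S\to N(\mu,\mathcal I_1^{-1})$$

*in distribution under both $P$ and $P_n$, where $\beta$ is the true coefficient in each case.*

Part (i) shows that a coefficient of size $\kappa K^{-1-\alpha}$ can be indistinguishable from zero, so the grouping term in $r_n$ is needed for selection under (C$_\alpha$).

The other term is needed for the usual reason. Take independent random signs as covariates and $h_0=c=1$, with $d\to\infty$ and $\log d=o(n)$. Let $e_j$ be the $j$th coordinate vector. For $|x|\le1$, the sample under $\beta_0=xe_j$ has Kullback–Leibler divergence $O(nx^2)$ from the sample under $\beta_0=0$. By Fano's inequality, $j$ cannot be found consistently when $x$ is a small multiple of $(\log d/n)^{1/2}$.

## 5 Numerical Illustration

The effect of the weights can be computed exactly in a simple case. Let $z\in\{0,1\}$, $\beta_0=0$, $h_0=1$ and $c=1+2z$, so that the covariate affects censoring only. With $\Phi(u)=\int W(x)e^{-ux}dx$,

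$$E(w_{ik}\mid z)=\Delta\,E\{Y(t_k)\mid z\}\,\Phi\{(2+2z)\Delta\}.$$

The population score therefore vanishes at $\log\{\Phi(4\Delta)/\Phi(2\Delta)\}$, a spurious effect. The table gives its value for Breslow's weights and for (3) without the taper, with $m=1$ and $m=2$.

| Weights | Leading term | Value at $K=20$ |
|---|---|---|
| Breslow | $-\Delta$ | $-4.9\times10^{-2}$ |
| $(1,1)/2$ | $2\Delta^2$ | $5.0\times10^{-3}$ |
| $(-1,7,7,-1)/12$ | $-8\Delta^4$ | $-5.0\times10^{-5}$ |

Even for constant hazards, Breslow's bias is $o(n^{-1/2})$ only when $K/n^{1/2}\to\infty$.

## 6 Discussion

The two thresholds in (6) have different causes. For Hölder hazards, a censoring hazard that oscillates within every cell can imitate a change in $\beta$ exactly. For analytic hazards our construction oscillates only near the time origin, where polynomials of a given degree can vary fastest. When $K=O(\log n)$, the affected region still has positive length, and a fixed fraction of the information is lost. The same endpoint effect underlies the instability of approximation from equispaced samples (Coppersmith & Rivlin, 1992; Platte, Trefethen & Kuijlaars, 2011), which suggested the construction.

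Conditions (A) and (B) are stronger than the conditions of Andersen & Gill (1982) that Zhang & Lu use for exact times and fixed $d$. Internal covariates and unequal cells are not covered, and we do not claim that the restriction on $s$ is optimal.

## Appendix

We write $\lesssim$ for inequality up to a constant depending only on $B,\alpha,\rho,\chi_0$. Let

$$y(t\mid z)=E\{Y(t)\mid z\},\quad q=ye^\eta,\quad f=s^{(0)}h_0,\quad L=\log(dn).$$

Given $z$, observed failures have density $qh_0$, and $\log q=\eta-\int_0^t(h_0e^\eta+c)$. Hence $q$, $s^{(0)}$ and $f$ are bounded above and away from zero, and $\|q\|_*\lesssim1$. The function $q$ is bounded in $C^{1+\alpha}$ under (C$_\alpha$), and is holomorphic and bounded on $\Omega$ under (C$_{\rm an}$).

For unit vectors $a,a'$, (B) gives $\|a^T\bar z\|_*+\|a^Tva'\|_*\lesssim1$. Since $a^Tva=\min_xE\{q(a^Tz-x)^2\}/Eq$, the eigenvalues of $v(t)$ and $\mathcal I$ are bounded above and away from zero.

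### A.1 Preliminary Lemmas

Lemmas 2–4 assume (A), (B), one of the smoothness conditions, and (5).

**Lemma 1.** *The weights (3) satisfy $\int W=1$ and $\int x^pW(x)dx=0$ for $1\le p<2m$. For each $r\ge0$,*

$$\sup_m\int(1+|x|)^r|W(x)|\,dx<\infty.$$

*Proof.* Put $x=\sin^2(\omega/2)$. By (3), the Fourier transform of $W$ is $(\sin\omega/\omega)A_m(x)R_m(x)$. The polynomial $A_m$ is the Taylor polynomial of $\arcsin(x^{1/2})/\{x(1-x)\}^{1/2}$, which equals $\omega/\sin\omega$ near zero. Also $R_m(x)=1+O(x^{m+1})$. The transform is therefore $1+O(\omega^{2m})$, which gives the moments.

The derivative $R_m^{(r)}(x)$ is $(3m)!/(3m-r)!$ times the expected $r$th forward difference of $j\mapsto\chi_0(j/m)$ at $j=Z\sim\mathrm{Bin}(3m-r,x)$. It is zero if $r>3m$. Thus

$$|R_m^{(r)}(x)|\le3^r\|\chi_0^{(r)}\|_\infty\Pr(Z<2m).$$

For fixed $r$ this is bounded on $[0,1]$. By Hoeffding's inequality it is exponentially small in $m$ on $[3/4,1]$.

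The coefficients of $A_m$ lie in $[0,1]$. So $A_m^{(r)}$ is bounded uniformly in $m$ on $[0,3/4]$, and is at most $m^{r+1}$ on $[0,1]$. Each derivative of (3) is therefore bounded uniformly in $m$. Integration by parts gives $\sup_{m,l}(1+|l|)^r|w_l|<\infty$ for every $r$. ∎

Breslow's weights also satisfy $\int W=1$ and the last bound of the lemma. For a function $g$, put $g^W(t)=\sum_{k\in\mathcal K}W(t/\Delta-k)g(t_k)$. Since $\sum w_l=1$ and $\sum(1+|l|)|w_l|\lesssim1$,

$$\sup|g^W|\lesssim\sup|g|,\qquad|g^W(t)-g(t)|\lesssim\Delta\|g\|_*\quad(9m\Delta<t<1-9m\Delta).\tag{A1}$$

Let $\mu_k=ED_k=\int W(t/\Delta-k)f(t)dt$. Then $\mu_k\asymp\Delta$ uniformly over $\mathcal K$ for large $n$. This is immediate for Breslow's weights. In the other cases $f$ is Hölder continuous, and Lemma 1 gives $\mu_k=\Delta\{f(t_k)+o(1)\}$. Define

$$\bar{\mathcal I}=\sum_{k\in\mathcal K}\mu_kv(t_k),\qquad\xi_i=\sum_{k\in\mathcal K}\Big\{w_{ik}-\frac{\mu_kY_i(t_k)e^{\eta_i(t_k)}}{s^{(0)}(t_k)}\Big\}\{z_i(t_k)-\bar z(t_k)\}.$$

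**Lemma 2.** *Uniformly over unit vectors $a$:*

*(a) $|a^T\xi_i|+|a^T\psi_i|\lesssim1+\|a^Tz_i\|_*$;*

*(b) $E\{a^T(\xi_i-\psi_i)\}^2\lesssim m\Delta$ and $\|\bar{\mathcal I}-\mathcal I\|_{\rm op}\lesssim m\Delta$;*

*(c) $|Ea^T\xi_i|\lesssim\epsilon_n$.*

*Proof.* Drop the index $i$, and put $g=a^T(z-\bar z)$ and $\varphi=e^\eta g/s^{(0)}$. Then

$$a^T\xi=\int g^WdN-\int(Y\varphi)^Wf\,dt,\qquad a^T\psi=\int g\,dN-\int Y\varphi f\,dt.$$

Part (a) follows from (A1).

The two integrals against $N$ differ by $O(\Delta\|g\|_*)$ unless $X\le1$ lies within $9m\Delta$ of $0$ or $1$. That event has conditional probability $O(m\Delta)$ given $z$, and on it the difference is $O(\|g\|_*)$. Likewise $|(Y\varphi)^W-Y\varphi|\lesssim\Delta\|g\|_*$ at points farther than $9m\Delta$ from $0$, $1$ and $X$, and it is $O(\|g\|_*)$ elsewhere. This proves the first bound in (b). The second follows from $\bar{\mathcal I}=\int v^Wf\,dt$ and (A1).

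For (c), let $\Gamma_k(t)=E\{g(t_k)q(t\mid z)\}$. The definition of $\bar z$ gives $\Gamma_k(t_k)=0$. The terms of $\xi$ involving $Y$ therefore have mean zero, and

$$Ea^T\xi=\Delta\sum_{k\in\mathcal K}\int W(x)\,(\Gamma_kh_0)(t_k+\Delta x)\,dx.\tag{A2}$$

Because $E|g(t_k)|\lesssim1$, the function $\Gamma_k$ inherits the smoothness bounds of $q$.

Under (C$_\alpha$), expand $\Gamma_k$ about $t_k$ with remainder $O(|t-t_k|^{1+\alpha})$, and $h_0$ with remainder $O(|t-t_k|^\alpha)$. The second remainder is multiplied by $\Gamma_k(t)=O(|t-t_k|)$. Hence

$$(\Gamma_kh_0)(t)=\sum_{1\le p<1+\alpha}a_{kp}(t-t_k)^p+O(|t-t_k|^{1+\alpha})$$

for some coefficients $a_{kp}$, the sum being empty when $\alpha=0$. By Lemma 1, each integral in (A2) is $O(\Delta^{1+\alpha})$, uniformly in $m$.

Under (C$_{\rm an}$), Cauchy's estimate shows that the Taylor polynomial of $\Gamma_kh_0$ of degree $2m-1$ has remainder $\lesssim(|t-t_k|/\rho)^{2m}$. That polynomial has no constant term, so it contributes zero to (A2). Each integral is thus $\lesssim(4m\Delta/\rho)^{2m}$. In both cases $\Delta|\mathcal K|\le1$ completes the proof. ∎

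Write $U=-\nabla\mathcal L(\beta_0)$, $H(\beta)=\nabla^2\mathcal L(\beta)$ and $\bar\xi=n^{-1}\sum_i\xi_i$.

**Lemma 3.** *With probability tending to one, no $k$ is omitted from (2). For any nonrandom set $\mathcal A$ of $J\le d$ vectors of uniformly bounded Euclidean norm,*

$$\max_{a\in\mathcal A}|a^T(U-\bar\xi)|=O_p\big[n^{-2/3}\{\log n\,\log(Jn)\}^{1/2}\big],\tag{A3}$$

$$\max_{a\in\mathcal A}|a^TU|=O_p(r_n),\qquad\max_{a\in\mathcal A}\|\{H(\beta_0)-\bar{\mathcal I}\}a\|_\infty=O_p\{(L/n)^{1/2}\}.\tag{A4}$$

*Also $\|U_S\|_2=O_p(\bar r_n)$, where $\bar r_n=(s/n)^{1/2}+\epsilon_n$.*

*Proof.* We have $|w_{ik}|\lesssim1$, $Ew_{ik}^2\lesssim\Delta$ and $n\Delta\ge n^{1/3}$. Bernstein's inequality and a union bound give

$$\max_k|D_k-\mu_k|=\Delta\,O_p\{n^{-1/6}(\log n)^{1/2}\}.$$

Let $S_k$, $G_k$ and $Q_k$ be the sample averages of $Ye^\eta$, $Ye^\eta(z-\bar z)$ and $Ye^\eta(z-\bar z)^{\otimes2}$ at $t_k$. Their means are $s^{(0)}(t_k)$, $0$ and $s^{(0)}(t_k)v(t_k)$. By (A) and (B), the summands of $S_k$, $a^TG_k$ and $a^TQ_ke_j$ are uniformly sub-Gaussian.

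The maximum of $M$ centred averages of this kind is $O_p[\{\log(2M)/n\}^{1/2}]$. In particular, all $D_k$ and $S_k$ are positive with probability tending to one. On that event,

$$U-\bar\xi=-\sum_k\{D_k/S_k-\mu_k/s^{(0)}(t_k)\}G_k.$$

The absolute values of the coefficients sum to $O_p\{n^{-1/6}(\log n)^{1/2}\}$, which proves (A3).

The first bound in (A4) follows from (A3), Lemma 2(a), Lemma 2(c) and the same maximal inequality. For $U_S$, apply (A3) to the $s$ coordinate vectors, and use $E\|(\bar\xi-E\xi)_S\|_2^2\lesssim s/n$ and $\|E\xi\|_2\lesssim\epsilon_n$.

Finally, with $V_k=Q_k/S_k-(G_k/S_k)^{\otimes2}$,

$$H(\beta_0)-\bar{\mathcal I}=\sum_kD_k\{V_k-v(t_k)\}+\sum_k(D_k-\mu_k)v(t_k).$$

Multiply by $a^T$ on the left and $e_j$ on the right. The first sum is $O_p\{(L/n)^{1/2}\}$ uniformly in $a$ and $j$, by the maximal inequality and $\sum_kD_k=O_p(1)$. The second is the centred average of the variables $\int(a^Tve_j)^WdN_i$. These are bounded by (A1), so the same rate applies. ∎

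We next control the curvature, by the argument of Huang et al. (2013). The Hessian $H(\beta)$ is a sum of risk-set covariance matrices with positive coefficients $D_k$. Moving from $\beta_0$ to $\beta_0+u'$ changes each risk-set probability by a factor between $e^{-2B\|u'\|_1}$ and $e^{2B\|u'\|_1}$. Therefore

$$e^{-2B\|u'\|_1}H(\beta_0)\preceq H(\beta_0+u')\preceq e^{2B\|u'\|_1}H(\beta_0).\tag{A5}$$

By (A4) and (5), the entries of $H(\beta_0)-\bar{\mathcal I}$ are uniformly $o_p(1/s)$. So there are constants $c_1,c_2>0$ such that, with probability tending to one,

$$c_1\|u\|_2^2\le u^TH(\beta_0+u')u\le c_2\|u\|_2^2\quad\text{whenever }\|u'\|_1\le2,\ \|u\|_1\le4s^{1/2}\|u\|_2.\tag{A6}$$

**Lemma 4.** *Let $\zeta\in\mathbb R^S$ be any random vector with $\|\zeta\|_2=O_p(n^{-1/2})$. With probability tending to one, $\mathcal L(\beta)+\zeta^T\beta_S$ has a unique minimizer $\beta^\zeta$ among vectors supported on $S$. It satisfies*

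$$\|\beta^\zeta-\beta_0\|_2=O_p(\bar r_n),\qquad\|\beta^\zeta-\beta_0\|_\infty+\|\nabla\mathcal L(\beta^\zeta)\|_\infty=O_p(r_n).$$

*If also $n^{1/2}\epsilon_n\to0$, then for nonrandom unit vectors $a\in\mathbb R^S$,*

$$a^T(\beta^\zeta-\beta_0)_S=a^T\mathcal I_1^{-1}\Big(\frac1n\sum_i\psi_{iS}-\zeta\Big)+o_p(n^{-1/2}).\tag{A7}$$

*Proof.* Let $u$ be supported on $S$ with $\|u\|_2\le s^{-1/2}$. By (A6), the objective at $\beta_0+u$ exceeds its value at $\beta_0$ by at least

$$c_1\|u\|_2^2/2-\|U_S-\zeta\|_2\|u\|_2.$$

Here $\|U_S-\zeta\|_2=O_p(\bar r_n)=o_p(s^{-1/2})$. Convexity and (A6) give existence, uniqueness and the Euclidean bound.

Now put $u=\beta^\zeta-\beta_0$. Let $\mathcal A$ be as in Lemma 3, with each vector having at most $s+1$ nonzero entries. By (B),

$$Z_n=\max_{a\in\mathcal A,\,i,\,k}|a^Tz_i(t_k)|=O_p\{\min(s,L)^{1/2}\}.$$

The third derivative of a log-sum-exp function is a third central moment. Hence $|\nabla^3\mathcal L(\beta)[a,u,u]|\le2Z_n\,u^TH(\beta)u$. Taylor's formula, (A4) and (A6) give

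$$\begin{aligned}\max_{a\in\mathcal A}|a^T\{\nabla\mathcal L(\beta^\zeta)+U-\bar{\mathcal I}u\}|&=O_p\{(sL/n)^{1/2}\bar r_n+\min(s,L)^{1/2}\bar r_n^2\}\\&=o_p(n^{-1/2}+\epsilon_n),\end{aligned}\tag{A8}$$

where the last step uses (5). Stationarity gives $\nabla_S\mathcal L(\beta^\zeta)=-\zeta$.

Write $\bar{\mathcal I}_1=\bar{\mathcal I}_{SS}$, and extend vectors in $\mathbb R^S$ by zeros. Applying (A8) and (A4) to the vectors $\bar{\mathcal I}_1^{-1}e_j$, $j\in S$, gives $\|u\|_\infty=O_p(r_n)$.

For $j\notin S$, use $a_j=e_j-\bar{\mathcal I}_1^{-1}\bar{\mathcal I}_{Sj}$. These vectors have bounded norm and satisfy $a_j^T\bar{\mathcal I}u=0$. Uniformly in $j$, therefore,

$$\nabla_j\mathcal L(\beta^\zeta)=-a_j^TU-\bar{\mathcal I}_{jS}\bar{\mathcal I}_1^{-1}\zeta+o_p(r_n)=O_p(r_n).$$

Finally let $n^{1/2}\epsilon_n\to0$. Applying (A8) and (A3) to the single vector $\bar{\mathcal I}_1^{-1}a$ gives

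$$a^Tu_S=a^T\bar{\mathcal I}_1^{-1}(\bar\xi_S-\zeta)+o_p(n^{-1/2}).$$

By Lemma 2, the independent variables $a^T\bar{\mathcal I}_1^{-1}\xi_{iS}-a^T\mathcal I_1^{-1}\psi_{iS}$ have mean $O(\epsilon_n)$ and variance $o(1)$. Their average is $o_p(n^{-1/2})$, as is $a^T(\bar{\mathcal I}_1^{-1}-\mathcal I_1^{-1})\zeta$. This proves (A7). ∎

This proof uses only that $S$ contains the support of $\beta_0$. For fixed $d$, taking $S=\{1,\ldots,d\}$ and $\zeta=0$ shows that the unpenalized minimizer has error $O_p(r_n)$, as required of an initial estimator.

### A.2 Proof of Theorem 1

We follow the contraction argument of T. Zhang (2013). Let $\beta^o$ be the estimator of Lemma 4 with $\zeta=0$, and put $g=\nabla\mathcal L(\beta^o)$, so that $g_S=0$. With probability tending to one, (A6) holds and

$$\|g\|_\infty\le\nu_n/2,\qquad\|\beta^o-\beta_0\|_1\le1,\qquad\min_{j\in S}|\beta^o_j|\ge2\theta_n.$$

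We work on this event. Let $E_l$ be the symmetric difference of $F_l$ and $S$, and suppose that $|E_l|\le s$, as is true for $l=0$.

Consider any $u$ with $\|u\|_1\le1$ for which the objective of step 2 is no larger at $\beta^o+u$ than at $\beta^o$. Put $\mathcal D(u)=\mathcal L(\beta^o+u)-\mathcal L(\beta^o)-g^Tu\ge0$. The triangle inequality and the bound on $g$ give

$$\mathcal D(u)+\tfrac12\nu_n\|u_{(S\cup F_l)^c}\|_1\le\nu_n\|u_{E_l}\|_1\le\nu_n|E_l|^{1/2}\|u\|_2.$$

Since $|S\cup F_l|\le2s$, it follows that $\|u\|_1\le4s^{1/2}\|u\|_2$. Then (A6) gives $\mathcal D(u)\ge c_1\|u\|_2^2/2$. For large $n$, therefore,

$$\|u\|_2\le2\nu_n|E_l|^{1/2}/c_1,\qquad\|u\|_1\le8s\nu_n/c_1<1.\tag{A9}$$

The sublevel set of the objective is closed and convex, contains $u=0$, and by (A9) does not meet $\{\|u\|_1=1\}$. Minimizers thus exist, and each satisfies (A9).

For $u=\beta^{[l]}-\beta^o$, every $j\in E_{l+1}$ has $|u_j|\ge\theta_n$. Hence

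$$|E_{l+1}|\le\{2\nu_n/(c_1\theta_n)\}^2|E_l|\le|E_l|/2.$$

Since $s<n$, the set $E_l$ is empty at $l=\lceil\log_2n\rceil$. Then (A9) gives $\beta^{\rm it}=\beta^o$, and the rates follow from Lemma 4. ∎

### A.3 Proof of Theorem 2

We have $\Delta\le\max(K^{-1},2n^{-2/3})$, so (6) implies $m\Delta\to0$. Under (C$_\alpha$) it also implies $n^{1/2}\epsilon_n\to0$. Under (C$_{\rm an}$), eventually $4m\Delta/\rho\le e^{-1}$, and then $\epsilon_n\le n^{-2}$. Thus (5) holds, $n^{1/2}\epsilon_n\to0$ and $r_n^2\asymp\log(2d)/n$.

(i) We construct the solution on $S$ and verify the optimality conditions elsewhere, as in Wainwright (2009). By (7), $\beta_{\min}\ge1/\|b\|_2$ is at least a constant multiple of $n^{1/2}\lambda_n$. Hence $\beta_{\min}/r_n\to\infty$ and $\max_{j\in S}|\tilde\beta_j/\beta_{0j}-1|=o_p(1)$.

Set $\zeta_j=\lambda_n/\tilde\beta_j$ for $j\in S$. Then

$$\|\zeta-\lambda_nb\|_2=o_p(n^{-1/2}),\tag{A10}$$

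and Lemma 4 applies. With probability tending to one, $\beta^\zeta_j$ and $\tilde\beta_j$ both have the sign of $\beta_{0j}$ for all $j\in S$. In that case $\lambda_n|\beta_j|/|\tilde\beta_j|\ge\zeta_j\beta_j$, with equality at $\beta^\zeta$. Outside $S$,

$$\max_{j\notin S}|\tilde\beta_j|\,|\nabla_j\mathcal L(\beta^\zeta)|=O_p(r_n^2)=o_p(\lambda_n).$$

For any feasible $\beta$, the value of (4) exceeds its value at $\beta^\zeta$ by at least

$$\{\mathcal L(\beta)-\mathcal L(\beta^\zeta)-\nabla\mathcal L(\beta^\zeta)^T(\beta-\beta^\zeta)\}+\sum_{j\notin S,\ \tilde\beta_j\ne0}\Big\{\frac{\lambda_n}{|\tilde\beta_j|}-|\nabla_j\mathcal L(\beta^\zeta)|\Big\}|\beta_j|.$$

With probability tending to one, both terms are nonnegative and the second vanishes only if $\beta$ is supported on $S$. For such $\beta$, the uniqueness in Lemma 4 shows that the first vanishes only at $\beta^\zeta$. So $\hat\beta=\beta^\zeta$.

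(ii) The expansion follows from (A7) and (A10). Its summands are centred and uniformly sub-Gaussian, and their variance $a^T\mathcal I_1^{-1}a$ is bounded away from zero. Lyapunov's theorem gives the normal limit.

By (A4) and Lemma 2(b),

$$\|H(\beta_0)_{SS}-\mathcal I_1\|_{\rm op}=O_p\{s(L/n)^{1/2}+m\Delta\}=o_p(1).$$

Since $\|\hat\beta-\beta_0\|_1=o_p(1)$, (A5) gives the consistency of $\hat{\mathcal I}_1$. The assertions about $\beta^{\rm it}$ follow in the same way from Theorem 1 and (A7) with $\zeta=0$. ∎

### A.4 Proof of Theorem 3

Here $\Delta=1/K$, and $J_k=(t_{k-1},t_k]$ denotes the $k$th recorded cell. Constants may depend on $P$. Write $h=h_0e^\eta$ for the failure hazard, and use a star for a perturbed model. Given $z$, the law of the recorded data is determined by the numbers $y(t_k\mid z)$ and $\int_{J_k}yh\,dt$.

**Part (i).** Fix a smooth function $\varphi\ge0$ with compact support in $(0,1)$ and integral one. On $J_k$ define

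$$\Psi(t,z)=\frac{\int_{J_k}y(x\mid z)h_0(x)\,dx}{\int_{J_k}y(x\mid z)h_0(x)\varphi(Kx-k+1)\,dx}\;\varphi(Kt-k+1).$$

The ratio is uniformly bounded. Thus $\Psi$ is smooth in $t$, vanishes near every grid point, and has $r$th derivative $O(K^r)$. Put $\tau(z)=e^{-u^Tz}-1$ and

$$h^*=he^{u^Tz},\qquad c^*=c+h-h^*-\partial_t\log(1+\tau\Psi).$$

If $\|u\|_2\le\kappa K^{-1-\alpha}$, then $c^*-c$ has $C^\alpha$ norm $O(\|u\|_2K^{1+\alpha})=O(\kappa)$. For $\alpha=0$ the same bound holds in supremum norm. For small $\kappa$, therefore, $c^*>0$ and the perturbed model belongs to $\mathcal M$.

Its at-risk probability is $y^*=y(1+\tau\Psi)$, which equals $y$ at the grid points. Moreover,

$$\int_{J_k}y^*h^*dt=e^{u^Tz}(1+\tau)\int_{J_k}yh\,dt=\int_{J_k}yh\,dt.$$

The recorded data thus have the same law under both models.

**Part (ii), Hölder case.** Fix $j\in S$. Along a subsequence, $n^{1/2}K^{-1-\alpha}$ is bounded away from zero. Apply (i) with $u=xn^{-1/2}e_j$ for a small fixed $x>0$. Then $y^*\to y$ and $h^*\to h$ uniformly, so the information converges to $\mathcal I$. The statistic $n^{1/2}(\check\beta-\beta_0)_S$ has the same law under both models. It cannot converge both to $N(\mu,\mathcal I_1^{-1})$ and to $N(\mu+xe_j,\mathcal I_1^{-1})$.

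**Part (ii), analytic case.** Along a subsequence, $K\le A\log n$ for some constant $A$. Subdividing the cells can only help an estimator, so we may assume that $A\log n\le K\le2A\log n$. Put $\tau=n^{-1/2}$.

*Step 1: an oscillating polynomial.* For $\sigma\in(0,1)$, take a smooth nonzero function $\chi$, with $0\le\chi\le1$ and compact support in $(0,\sigma)$. We claim that there is a real polynomial $\Pi$ of degree at most $N=\lceil4\pi\sigma^{1/2}K\rceil$ such that

$$\sup_{0\le t\le1}\big|\Pi(t)-\chi(t)\{1-\cos(2\pi Kt)\}\big|=O(K^{-2}),\tag{A11}$$

with a constant depending on $\sigma$ and $\chi$.

Substitute $t=\sin^2(\omega/2)$. The target becomes a smooth, even, periodic function of $\omega$. Its $l$th Fourier coefficient is a linear combination of the integrals

$$\int_{-\pi}^{\pi}\chi\{t(\omega)\}\exp\big[-\mathrm il\{\omega+2\pi\iota(K/l)t(\omega)\}\big]d\omega,\qquad\iota\in\{-1,0,1\}.$$

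On the support of the integrand, $|dt/d\omega|=\{t(1-t)\}^{1/2}\le\sigma^{1/2}$. For $|l|>N$, the phase in braces therefore has derivative at least $1/2$, and its higher derivatives are bounded in terms of $\sigma$. Three integrations by parts bound each integral by $O(|l|^{-3})$. The Fourier sum of order $N$ is a polynomial in $t$ of degree at most $N$, and it satisfies (A11).

We now use Bernstein's growth inequality. It states that a polynomial of degree at most $N$, bounded by $M$ on $[0,1]$, is bounded by $MR^N$ inside the ellipse with foci $0,1$ and semiaxes summing to $R/2$. Choose $R=R(\rho)$ so that this ellipse contains the unit neighbourhood of $\Omega$. Then fix $\sigma$ so small that $8\pi\sigma^{1/2}A\log R\le1/4$. With Cauchy's estimate this gives

$$\sup_\Omega(|\Pi|+|\dot\Pi|)=O(n^{1/4}).\tag{A12}$$

*Step 2: the perturbed model.* For a bounded function $g(t,z)$ and a number $\varepsilon$, define

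$$\mathcal J(g,\varepsilon)=E\int_0^1y\,g^2\{h(1-\varepsilon\chi)^2+\varepsilon^2\chi^2h^2/c\}\,dt.$$

Fix $j\in S$ and let $g_0=z_j-\bar z_j(t)$. Then $\mathcal J(g_0,0)=\mathcal I_{jj}$, and the derivative in $\varepsilon$ at zero is $-2\int\chi v_{jj}f\,dt<0$. So we can fix $\varepsilon>0$ with $\mathcal J(g_0,\varepsilon)<\mathcal I_{jj}$. By the Weierstrass theorem, we can then fix a real polynomial $p$ such that $g=z_j-p(t)$ satisfies

$$\mathcal J(g,\varepsilon)<\mathcal I_{jj}.\tag{A13}$$

Put $\phi=\varepsilon g\Pi$, and define $P_n$ by

$$\beta^*=\beta_0+\tau e_j,\qquad h_0^*=h_0e^{-\tau p},\qquad c^*=c+\tau\,\partial_t\phi.$$

Then $h^*=he^{\tau g}$. By (A12), the changes in the hazards tend to zero uniformly on $\Omega$. For large $n$, the model $P_n$ therefore lies in $\mathcal M$ and has support $S$, and its information tends to $\mathcal I$.

*Step 3: the divergence.* Condition on $z$ and on being at risk at $t_{k-1}$. Let $p_1,p_2,p_3$ be the probabilities of failure in $J_k$, censoring in $J_k$, and remaining at risk at $t_k$. All remainders below are uniform in $k$ and $z$, and $h,c,g,\chi$ are evaluated at $t_k$ when they appear outside integrals. Under $P$,

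$$p_1=\Delta\{h+o(1)\},\qquad p_2=\Delta\{c+o(1)\},\qquad p_3=1-O(\Delta).$$

For $t\in J_k$, passing to $P_n$ multiplies $y(t\mid z)/y(t_{k-1}\mid z)$ by

$$\exp\Big[-\tau\{\phi(t,z)-\phi(t_{k-1},z)\}-\int_{t_{k-1}}^th(e^{\tau g}-1)\Big].$$

By (A11), $\phi$ is bounded on $[0,1]$, is $O(\Delta^2)$ at the grid points, and has average $\varepsilon g\chi+O(\Delta)$ over $J_k$. Consequently

$$p_1^*-p_1=\tau\Delta\{hg(1-\varepsilon\chi)+o(1)\},\qquad p_3^*-p_3=-\tau\Delta\{hg+o(1)\}.$$

The three probabilities sum to one, so

$$p_2^*-p_2=\tau\Delta\{\varepsilon\chi hg+o(1)\}.$$

Since $h$ and $c$ are bounded away from zero, all three relative changes are $O(\tau)$. Hence

$$\begin{aligned}\sum_{r=1}^3p_r^*\log\frac{p_r^*}{p_r}&=\frac{1+O(\tau)}2\sum_{r=1}^3\frac{(p_r^*-p_r)^2}{p_r}\\&=\frac{\tau^2\Delta}{2}\big[g^2\{h(1-\varepsilon\chi)^2+\varepsilon^2\chi^2h^2/c\}+o(1)\big].\end{aligned}$$

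Multiply by $y^*(t_{k-1}\mid z)=y(t_{k-1}\mid z)+o(1)$, sum over $k$, and average over $z$. By the chain rule and $n\tau^2=1$, the Kullback–Leibler divergence of the recorded sample under $P_n$ from that under $P$ converges to $\mathcal J(g,\varepsilon)/2$.

*Step 4: conclusion.* Suppose that an estimator as in the theorem existed. Then $n^{1/2}(\check\beta-\beta_0)_S$ would converge to $N(\mu+e_j,\mathcal I_1^{-1})$ under $P_n$ and to $N(\mu,\mathcal I_1^{-1})$ under $P$. The divergence between these limits is $\mathcal I_{jj}/2$. Divergence does not increase on passing to a statistic, and it is jointly lower semicontinuous under weak convergence. Hence $\mathcal I_{jj}\le\mathcal J(g,\varepsilon)$, which contradicts (A13). ∎
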